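# Optimal Straight-Through Estimators for Subsets, Trees and Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many models sample a combinatorial object, such as a subset or a spanning tree, and pass it to a differentiable network. For such a variable the straight-through estimator is biased already for quadratic losses. Its second-order corrections, ZGR and ReinMax, have a variance that grows with the size of the object. We prove that the bias can be removed without this growth. For every weighted matroid, the minimum variance quadratically unbiased estimator has variance at most $0.29\|g\|^2$ on every linear loss $g^\top x$, whatever the dimension and the weights. The second moment of its surrogate Jacobian is at most one half of the Fisher information. This constant is exact and characterizes matroids. For subsets, spanning trees and all other strongly Rayleigh distributions, the variance bound extends to arbitrary Lipschitz losses up to a squared logarithm. These results rest on a sharp Poincaré inequality for discrete distributions that uses the ordinary gradient at the sampled point. We also give a polynomial-time construction and closed-form estimators for subsets and trees.

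## 1 INTRODUCTION

Learning systems often make combinatorial choices, such as selecting $k$ features out of $d$ or inferring a latent tree (Paulus et al., 2020; Niepert et al., 2021; Ahmed et al., 2023). The chosen object is represented by its indicator vector, and the rest of the network is a differentiable function of this vector. Such a variable has exponentially many states, and hard constraints couple its coordinates.

Good one-pass gradient estimators exist for categorical variables. The straight-through (ST) estimator is unbiased for linear losses. ZGR (Shekhovtsov, 2023) and ReinMax (Liu et al., 2023) are unbiased for quadratic losses. Hooper and Shekhovtsov (2026) placed these methods in one class and derived its minimum variance quadratically unbiased member (MVE) for an arbitrary embedding. They conjectured that solving directly in a low-dimensional embedding gives a lower variance than projecting a one-hot estimator. Their solution does not say how large the minimum is, and their criterion is a proxy that averages over random linear losses.

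Both points matter for combinatorial variables. On linear losses, ZGR has exactly one quarter of the variance of a score-function estimator, so it loses the main benefit of backpropagation. For some distributions, no quadratically unbiased estimator does substantially better (Section 4.1). It is thus unclear whether second-order accuracy and low variance are compatible.

In this work, we show that they are compatible for all weighted matroids and all strongly Rayleigh distributions. We reduce the question to a Poincaré inequality and prove it with the sharp constant (Theorem 1). This determines the worst-case value of the proxy criterion (Theorem 2) and confirms the conjecture for these distributions, with a gain that can be linear in the dimension. We then bound the actual variance, for every linear loss (Theorem 3) and, in the strongly Rayleigh case, for every Lipschitz loss (Theorem 4). All bounds are uniform in the parameters, so they persist when the distribution becomes nearly deterministic during training.

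## 2 BACKGROUND AND RELATED WORK

Let $x\in\mathcal X\subseteq\{0,1\}^d$ have distribution $p(x;\eta)>0$, differentiable in $\eta\in\mathbb R^r$. We identify a set with its indicator vector. Write
$$\mu=\mathbb E[x],\quad \tilde x=x-\mu,\quad V=\mathbb E[\tilde x\tilde x^\top],\quad a=\nabla_\eta\log p,\quad \mathcal I=\mathbb E[aa^\top].$$
For a differentiable loss $\mathcal L:\mathbb R^d\to\mathbb R$, the task is to estimate
$$J_\eta=\tfrac{\mathrm d}{\mathrm d\eta}\mathbb E[\mathcal L(x)]=\mathbb E[\mathcal L(x)\,a(x)^\top].$$
The *natural parametrization* is $p(x;\eta)\propto\nu(x)e^{\eta^\top x}$ for a fixed $\nu$. It generalizes softmax and has $a=\tilde x$ and $\mathcal I=V$. We use $\|\cdot\|$ for the Euclidean and operator norms. For a random vector, $\mathbb V$ is the sum of the variances of its components.

**Generalized straight-through estimators** (Hooper and Shekhovtsov, 2026) use one gradient at one sample:
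$$\hat J_\eta=\nabla\mathcal L(x)^\top R(x),\qquad \mathbb E[R(x)]=\tfrac{\mathrm d\mu}{\mathrm d\eta}.$$
Here $R(x)\in\mathbb R^{d\times r}$ is a surrogate Jacobian that does not depend on the loss. The *total variance criterion* is $\mathbb E\|R\|_F^2$.

**ST and ZGR.** In the natural parametrization, ST is $R=V$. ZGR, which equals ReinMax, is $R=\frac12(V+\tilde x\tilde x^\top)$. For a linear loss ZGR gives $\frac12J_\eta+\frac12(\mathcal L(x)-\mathbb E\mathcal L)\tilde x^\top$, the average of the true gradient and the score-function estimator with the mean baseline. Its total variance criterion satisfies
$$\mathbb E\|R^{\rm ZGR}\|_F^2\ge\tfrac14\mathbb E\|\tilde x\|^4\ge\tfrac14(\operatorname{tr}V)^2.\tag{1}$$

**MVE** minimizes the total variance criterion among estimators that are unbiased for all quadratics. Let $\dot\mu_i$ and $\dot V_i$ denote derivatives in $\eta_i$. The solution of Hooper and Shekhovtsov (2026, Appendix B.3) can be written as
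$$R(x)e_i=\dot\mu_i+\Gamma_i\tilde x,\qquad \Gamma_i=\int_0^\infty e^{-tV}\dot V_i\,e^{-tV}\,\mathrm dt.\tag{2}$$
The integral converges because $\dot V_i=\mathbb E[a_i\tilde x\tilde x^\top]$ vanishes on $\ker V$. It solves $\Gamma_iV+V\Gamma_i=\dot V_i$. The same equation defines the optimal transport gradient for Gaussians (Jankowiak and Obermeyer, 2018).

**Other estimators.** Structured variables are commonly handled by relaxing the forward pass (Paulus et al., 2020), by perturbing a solver (Niepert et al., 2021), or by ST with exact marginals (Ahmed et al., 2023). These methods are in general biased for quadratics. Wang and Bui (2026) reduce the variance of ReinMax for categorical variables. He and Wu (2026) derive minimum variance weights that are exact up to a prescribed polynomial degree, for example for count variables.

**Functional inequalities.** A surrogate Jacobian is an analogue of a Stein kernel, and Courtade et al. (2019) obtain Stein kernels from Poincaré inequalities. The known inequalities for matroids involve finite differences along a random walk (Anari et al., 2019; Cryan et al., 2021). For Hamming-Lipschitz functions of a $k$-element set they give fluctuations of order $\sqrt k$, as in Pemantle and Peres (2014). Adamczak and Polaczyk (2023) prove dimension-free convex concentration for independent bits conditioned on their sum.

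## 3 A POINCARÉ INEQUALITY FOR BACKPROPAGATED GRADIENTS

We first restate the variance problem, using the Hilbert space argument of Courtade et al. (2019).

**Proposition 1 (Duality).** *Let $\mathcal G$ be a linear space of differentiable functions such that $\mathbb V[f]\le c\,\mathbb E\|\nabla f\|^2$ for all $f\in\mathcal G$. There is a unique estimator $R$ that is unbiased on $\mathcal G$ and whose columns are gradients of functions in $\mathcal G$. It satisfies $\mathbb E[R^\top R]\preceq c\,\mathcal I$, and it minimizes $\mathbb E[R^\top R]$ among estimators unbiased on $\mathcal G$. When $\mathcal G$ is the space of quadratics, it is the MVE (2).*

The proof is in Appendix A. On a discrete set, such an inequality cannot hold for all smooth functions. For example, the gradient of $3x^2-2x^3$ vanishes on $\{0,1\}$. We work with the space
$$\mathcal F=\{\text{quadratic polynomial}+\text{multilinear polynomial of any degree}\}.$$

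The *generating polynomial* of a random set $x$ is $\mathbb E\prod_i z_i^{x_i}$. It is *strongly log-concave* if it and all its nonzero partial derivatives, of all orders, are log-concave on the positive orthant.

**Definition 1 (Matroid-like distribution).** *A distribution on $\{0,1\}^d$ is matroid-like if it is a marginal of a random set $y$ of fixed size such that both $y$ and its complement have strongly log-concave generating polynomials.*

The class is closed under *tilting*, that is, reweighting by $e^{\theta^\top x}$. It contains two large families.

- **Weighted matroids.** Here $\mathcal X$ is the set of bases of a matroid and $p(x)\propto e^{\eta^\top x}$. The generating polynomial is strongly log-concave (Anari et al., 2019; Brändén and Huh, 2020). Complements of bases are the bases of the dual matroid.
- **Strongly Rayleigh distributions.** Here the generating polynomial has no zero with all $\operatorname{Im}z_i>0$. Examples are weighted $k$-subsets, weighted spanning trees and determinantal point processes with symmetric kernels. The family is closed under complements, and each member is a marginal of a member of fixed size (Borcea et al., 2009). Members of fixed size have strongly log-concave generating polynomials (Brändén and Huh, 2020).

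We use the following result.

**Fact 1 (Anari et al., 2019, Theorem 1.1).** *Let $x$ be a random $k$-element set with a strongly log-concave generating polynomial, and let $I$ be a uniformly chosen element of $x$. The walk that resamples $x$ given $x-e_I$ has spectral gap at least $1/k$. That is, every function $u$ satisfies*
$$\mathbb V[u(x)]\le k\,\mathbb E\,\mathbb V[u(x)\mid x-e_I].$$

Applied to a quadratic loss, this inequality leaves terms with the diagonal of the Hessian, which a backward pass does not provide. These terms have opposite signs for a set and for its complement, so they can be cancelled.

**Theorem 1 (Poincaré inequality).** *For every matroid-like distribution and every $f\in\mathcal F$,*
$$\mathbb V[f(x)]\le\tfrac12\,\mathbb E\|\nabla f(x)\|^2.\tag{3}$$
*In particular, $\|V\|\le\frac12$.*

*Proof.* The inequality passes to marginals, so assume that $x$ is the set $y$ of Definition 1. The second derivatives $h_i=\partial_i^2f$ are constants. Define
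$$u(x)=f(x)+\tfrac12h^\top x,\qquad w(x)=f(x)-\tfrac12h^\top x.$$
Since $f$ is quadratic in each coordinate,
$$u(x)-u(x-e_i)=\partial_if(x)=w(x+e_i)-w(x).$$
The conditional variance in Fact 1 is at most the conditional mean square distance from $u(x-e_I)$. Hence
$$\mathbb V[u]\le\mathbb E\sum_{i:\,x_i=1}(\partial_if(x))^2.$$
The same argument for the complement of $x$ gives
$$\mathbb V[w]\le\mathbb E\sum_{i:\,x_i=0}(\partial_if(x))^2.$$
Finally, $f=\frac12(u+w)$, so $\mathbb V[f]\le\frac12(\mathbb V[u]+\mathbb V[w])$. Linear functions give the bound on $\|V\|$. □

A consequence is dimension-free concentration of Euclidean norms, which we need in Section 4.3. To our knowledge it is new for spanning trees and for general matroids. The proof is in Appendix A.

**Corollary 1 (Thin shell).** *Let $x$ be matroid-like and $Y=\|Ax-b\|$ with $\|A\|\le1$. Then $\mathbb V[Y]\le2$, and $\mathbb P(|Y-\mathbb EY|\ge6m)\le4^{-m}$ for every integer $m\ge1$.*

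## 4 VARIANCE OF THE OPTIMAL ESTIMATOR

We start with the proxy criterion and then turn to the actual variance. The proofs for Sections 4.1 and 4.2 are in Appendix B, and those for Section 4.3 are in Appendix C.

### 4.1 Total Variance

**Theorem 2 (Optimal variance).**

*(a) Suppose $p(\cdot\,;\eta)$ is matroid-like, in any parametrization. There is an estimator that is unbiased on $\mathcal F$ and satisfies*
$$\mathbb E[R^\top R]\preceq\tfrac12\,\mathcal I.\tag{4}$$
*The MVE also satisfies (4).*

*(b) Let $\mathcal X$ be a family of at least two $k$-element sets, let $p(x;\eta)\propto e^{\eta^\top x}$ on $\mathcal X$, and define*
$$c(\mathcal X)=\sup_\eta\ \mathbb E\|R^{\rm MVE}\|_F^2\big/\operatorname{tr}V.$$
*If $\mathcal X$ is the set of bases of a matroid, then $c(\mathcal X)=\frac12$. Otherwise $c(\mathcal X)\ge1$. For $n\times n$ permutation matrices, $c(\mathcal X)\ge n/2$.*

In the natural parametrization, (1) and (4) show that the MVE improves on ZGR by a factor of at least $\frac12\operatorname{tr}V=\frac12\sum_i\mu_i(1-\mu_i)$. This is of order $d$ when a constant fraction of the coordinates is uncertain.

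A bounded covariance at the given parameters does not imply (4). Let $d=2^s-1$, and let $x$ list all nontrivial parities of $s$ fair bits. Then $V=I/4$, and $d(d-1)$ entries of the third central moment tensor have magnitude $1/8$. Formula (2) gives $\mathbb E\|R^{\rm MVE}\|_F^2=d/16+d(d-1)/64$, which exceeds the right-hand side of (1).

Exactness on $\mathcal F$ also controls the bias for general losses. Only the diagonal of the Hessian enters the bound.

**Proposition 2 (Bias).** *Let $\mathcal L$ be twice continuously differentiable, and let $\omega_i=\max\partial_i^2\mathcal L-\min\partial_i^2\mathcal L$ over $[0,1]^d$. An estimator that is unbiased on $\mathcal F$ and satisfies (4) obeys, for every $\theta$,*
$$\big((\mathbb E\hat J_\eta-J_\eta)\theta\big)^2\le\tfrac1{32}\,\theta^\top\mathcal I\theta\,\sum_i\omega_i^2.$$

### 4.2 Every Linear Loss

The total variance criterion averages over isotropic slopes $g$. It leaves open that a particular slope has variance of order $d$. Excluding this requires a bound on $\mathbb E[RR^\top]$, while (4) bounds $\mathbb E[R^\top R]$. In the natural parametrization, the symmetry of the third moment tensor supplies the missing bound.

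**Theorem 3 (Linear losses).** *For a matroid-like distribution in the natural parametrization and $\mathcal L(x)=g^\top x$, the MVE satisfies*
$$\mathbb V[\hat J_\eta]\le\frac{\|V\|}{\sqrt3}\,\|g\|^2\le\frac{\|g\|^2}{\sqrt{12}}.$$

For comparison, ZGR has variance $(1+o(1))\,d\|g\|^2/64$ for uniform $(d/2)$-subsets and $g\perp\mathbf 1$.

### 4.3 Every Lipschitz Loss

For a nonlinear loss, $\nabla\mathcal L(x)$ can align with the top singular vector of $R(x)$. We therefore bound the operator norm of $R(x)$ itself.

**Theorem 4 (Lipschitz losses).** *For a strongly Rayleigh distribution in the natural parametrization, the MVE satisfies*
$$\mathbb P\big(\|R(x)\|\ge1+6m\big)\le d\,4^{-m}\qquad(m=1,2,\dots).$$
*Consequently, there is a universal constant $C$ such that every loss with $\|\nabla\mathcal L\|\le G$ on $\mathcal X$ has*
$$\mathbb E\|\hat J_\eta\|^2\le C\,G^2\log^2(2d).$$

Up to the logarithms, this is the guarantee of the reparameterization gradient for the mean of a Gaussian.

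## 5 COMPUTING THE ESTIMATORS

The estimators in this section do not enumerate $\mathcal X$. We use the natural parametrization and write $g=\nabla\mathcal L(x)$. Table 1 summarizes the guarantees, and the proofs are in Appendix D.

**Table 1:** Guarantees for one forward and one backward pass.

| Estimator | Distributions | Unbiased on | Variance at most | Variance bound holds for |
|---|---|---|---|---|
| MVE (2) | matroid-like | quadratics | $0.29\,G^2$ | linear losses |
| MVE (2) | strongly Rayleigh | quadratics | $CG^2\log^2(2d)$ | all $G$-Lipschitz losses |
| Exchange (7) | weighted $k$-subsets | $\mathcal F$ | $G^2$ | all $G$-Lipschitz losses |
| Exchange (8) | weighted spanning trees | $\mathcal F$ | $G^2/4$ | linear losses |

### 5.1 General Distributions

Suppose that $V(\eta)$ is computable, as it is for subsets, trees and determinantal processes. Form $Z=\int_0^\infty e^{-tV}g\tilde x^\top e^{-tV}\mathrm dt$ by an eigendecomposition, in $O(d^3)$ operations. By (2), the MVE is the derivative of $g^\top\mu(\eta)+\langle Z,V(\eta)\rangle$ with $g$ and $Z$ held fixed.

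For a general matroid only samples are available. They suffice, and no dependence on the conditioning of $V$ arises.

**Proposition 3 (Sampled MVE).** *Draw independent $x^1,\dots,x^N\sim p$ with $N\ge2$. Let $\hat R$ be the MVE of their empirical distribution, in its natural parametrization. Evaluate the loss only at $x^1$ and use $R_N=\frac N{N-1}\hat R(x^1)$. This estimator is exactly unbiased for quadratics, and*
$$\mathbb E\|R_N-R^{\rm MVE}(x^1)\|_F^2=O(d^3/\sqrt N).$$

Thus polynomially many samples reproduce the second moment bounds for the MVE up to an arbitrarily small additive error. Given an independence oracle, the walk of Fact 1 supplies such samples to total variation error $\delta$ in time polynomial in $d$ and $\log(1/\delta)$.

### 5.2 Subsets

Closed forms come from a signed version of the exchangeable pairs of Stein (1986). For $i\in x$ and $j\notin x$, put $x'=x-e_i+e_j$. Suppose that real weights $c_{ij}(x)$ vanish when $x'\notin\mathcal X$ and satisfy
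$$p(x)c_{ij}(x)=p(x')c_{ji}(x'),\qquad\sum_{i,j}c_{ij}(x)(e_i-e_j)=\tilde x.\tag{5}$$
They define the *exchange estimator*
$$R(x)=\tfrac12\sum_{i,j}c_{ij}(x)(e_i-e_j)(e_i-e_j)^\top.\tag{6}$$

For weighted $k$-subsets, draw an independent copy $y$ of $x$, at which the loss is not evaluated. Let $\bar g_A$ denote the average of $g$ over a set $A$, and put
$$\hat J_i=\begin{cases}\frac12(g_i-\bar g_{y\setminus x}),&i\in x\setminus y,\\[2pt] \frac12(g_i-\bar g_{x\setminus y}),&i\in y\setminus x,\\[2pt] 0,&\text{otherwise.}\end{cases}\tag{7}$$

**Proposition 4 (Subsets).** *Estimator (7) is unbiased on $\mathcal F$ and always satisfies $\|\hat J_\eta\|\le\|\nabla\mathcal L(x)\|$. If all functions $t\mapsto\mathcal L(x+t(x'-x))$ have third derivative bounded by $\rho$ on $[0,1]$, the bias of component $i$ is at most $\rho V_{ii}/12$ in absolute value.*

It costs $O(k)$ operations beyond the second sample. For $k=1$, its average over $y$ is ZGR.

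### 5.3 Spanning Trees

A weighted spanning tree has distribution $p(x)=\det(A_x)^2$. Here $A\in\mathbb R^{k\times d}$ has orthonormal rows spanning the row space of the weighted incidence matrix, and $A_x$ consists of the columns in $x$. With $P=A^\top A$, one has $\mu_i=P_{ii}$ and $V_{ij}=-P_{ij}^2$ for $i\ne j$ (Lyons, 2003). Set
$$c_{ij}(x)=(A_x^{-1}A)_{ij}\,P_{ij}.\tag{8}$$
To interpret this weight, send a unit current through the graph between the ends of the tree edge $i$. Then $c_{ij}$ is the current that edge $j$ carries between the two components of $x-e_i$.

**Proposition 5 (Trees).** *For any $A$ with orthonormal rows, estimator (6) with weights (8) is unbiased on $\mathcal F$. It is symmetric and satisfies $\mathbb E[R^2]\preceq\frac12V$.*

This estimator meets the sharp bound (4) and costs $O(k^2d)$ operations.

## 6 CONCLUSION

For matroids and strongly Rayleigh distributions, one backward pass can give a quadratically unbiased gradient whose variance on linear losses does not grow with the dimension. Among families of sets of equal size, the sharp constant $\frac12$ holds exactly for matroids. In the strongly Rayleigh case, minimizing the proxy criterion also gives an almost dimension-free variance for every Lipschitz loss.

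We do not know whether Theorem 4 holds for all matroids, or whether its logarithmic factor is necessary. For a general matroid, the estimator that is unbiased on all of $\mathcal F$ is only shown to exist, and the sample bound of Proposition 3 is too large for practice. We have not evaluated the estimators experimentally.

## References

R. Adamczak and B. Polaczyk. Concentration inequalities for some negatively dependent binary random variables. *ALEA*, 2023.

K. Ahmed, Z. Zeng, M. Niepert, and G. Van den Broeck. SIMPLE: A gradient estimator for k-subset sampling. In *ICLR*, 2023.

N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. In *STOC*, 2019.

H. Bauschke, O. Güler, A. Lewis, and H. Sendov. Hyperbolic polynomials and convex analysis. *Canad. J. Math.*, 2001.

J. Borcea, P. Brändén, and T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.

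P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 2020.

T. Courtade, M. Fathi, and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.

M. Cryan, H. Guo, and G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. *Ann. Probab.*, 2021.

I. Gelfand, M. Goresky, R. MacPherson, and V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Adv. Math.*, 1987.

D. He and L. Wu. Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786, 2026.

J. D. Hooper and A. Shekhovtsov. Generalized and optimal straight-through estimators. In *AISTATS*, 2026.

M. Jankowiak and F. Obermeyer. Pathwise derivatives beyond the reparameterization trick. In *ICML*, 2018.

L. Liu, C. Dong, X. Liu, B. Yu, and J. Gao. Bridging discrete and backpropagation: Straight-through and beyond. In *NeurIPS*, 2023.

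R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS*, 2003.

M. Niepert, P. Minervini, and L. Franceschi. Implicit MLE: Backpropagating through discrete exponential family distributions. In *NeurIPS*, 2021.

M. Paulus, D. Choi, D. Tarlow, A. Krause, and C. Maddison. Gradient estimation with stochastic softmax tricks. In *NeurIPS*, 2020.

R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, 2014.

A. Shekhovtsov. Cold analysis of Rao-Blackwellized straight-through Gumbel-softmax gradient estimator. In *ICML*, 2023.

C. Stein. *Approximate Computation of Expectations*. IMS, 1986.

D. Wang and T. D. Bui. Beyond ReinMax: Low-variance gradient estimators for discrete latent variables. arXiv:2603.08257, 2026.

## A PROOFS: DUALITY AND CONCENTRATION

**Proof of Proposition 1.** The gradients of functions in $\mathcal G$ form a subspace of the finite-dimensional Hilbert space $L^2(p;\mathbb R^d)$. Since $\mathbb E[a]=0$, for every $\theta\in\mathbb R^r$,
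$$\big(\mathbb E[f\,a^\top\theta]\big)^2\le\mathbb V[f]\;\theta^\top\mathcal I\theta\le c\,\theta^\top\mathcal I\theta\;\mathbb E\|\nabla f\|^2.$$
Thus $\nabla f\mapsto\mathbb E[f\,a^\top\theta]$ is a well-defined linear functional on this subspace, with squared norm at most $c\,\theta^\top\mathcal I\theta$. Its unique representer is linear in $\theta$, so we can write it as $R(x)\theta$. The representing property is exactly unbiasedness on $\mathcal G$.

If $R'$ is another estimator unbiased on $\mathcal G$, then $(R'-R)\theta$ is orthogonal to the subspace. Hence $\mathbb E\|R'\theta\|^2\ge\mathbb E\|R\theta\|^2$.

The columns of (2) are gradients of quadratics because $\Gamma_i$ is symmetric. For $q=\frac12\tilde x^\top H\tilde x+b^\top\tilde x$ with $H$ symmetric,
$$\mathbb E[\nabla q^\top Re_i]=b^\top\dot\mu_i+\operatorname{tr}(H\Gamma_iV)=b^\top\dot\mu_i+\tfrac12\operatorname{tr}(H\dot V_i)=\mathbb E[q\,a_i].$$
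So (2) is the representer for quadratics. □

**Proof of Corollary 1.** The function $Y^2$ is quadratic and $\|\nabla Y^2\|^2\le4Y^2$. Put $s^2=\mathbb EY^2$, which we may assume positive. By (3), $\mathbb V[Y^2]\le2s^2$. Therefore
$$\mathbb V[Y]\le\mathbb E(Y-s)^2\le\mathbb E(Y^2-s^2)^2/s^2\le2.$$
Conditioning on the values of some coordinates is a limit of tilts. The bound $\mathbb V[Y]\le2$ thus holds after any such conditioning and any tilt.

Consider the martingale $Y_t=\mathbb E[Y\mid x_1,\dots,x_t]$. Fix values of $x_1,\dots,x_{t-1}$ that do not determine $x_t$, and let $\Delta$ be the difference of the two possible values of $Y_t$. Tilt coordinate $t$ so that it becomes fair. This leaves $\Delta$ unchanged, and under the tilted law $\Delta^2/4\le\mathbb V[Y]\le2$. So all martingale increments are smaller than $3$ in absolute value.

Let $\tau_0=0$, and let $\tau_{j+1}$ be the first $t>\tau_j$ with $|Y_t-Y_{\tau_j}|\ge3$. Given the past at a finite $\tau_j$, Kolmogorov's inequality shows that $\tau_{j+1}$ is finite with probability at most $2/9$. Each completed stage moves the martingale by less than $6$, and the final incomplete stage moves it by less than $3$. Hence $|Y-\mathbb EY|\ge6m$ forces $\tau_m<\infty$, which has probability at most $(2/9)^m\le4^{-m}$. □

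## B PROOFS: MATROID-LIKE DISTRIBUTIONS

**Proof of Theorem 2.** Part (a) is Proposition 1 combined with Theorem 1, applied once to $\mathcal F$ and once to the quadratics. Taking traces gives $c(\mathcal X)\le\frac12$ for matroids.

For the lower bounds, let $[y,y']$ be an edge of the polytope $\operatorname{conv}\mathcal X$. Choose $\eta_0$ so that $\eta_0^\top x$ is maximized on $\mathcal X$ exactly at $y$ and $y'$. As $t\to\infty$, the law $p(\cdot\,;t\eta_0)$ tends to the uniform law on these two points. Hence $V\to\frac14(y-y')(y-y')^\top$. Since $\mathbb E\|R\|_F^2\ge\|\mathbb ER\|_F^2=\|V\|_F^2$,
$$c(\mathcal X)\ge\tfrac14\|y-y'\|^2.$$
The number $\|y-y'\|^2$ is a positive even integer. It equals $2$ for every edge if and only if $\mathcal X$ is the set of bases of a matroid (Gelfand et al., 1987). This proves both cases.

Two permutation matrices that differ by an $n$-cycle are the only permutation matrices supported in the union of their supports. They therefore span an edge, and its squared length is $2n$. □

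**Proof of Proposition 2.** Let $h_i$ be the midpoint of the range of $\partial_i^2\mathcal L$. Let $f\in\mathcal F$ be the multilinear interpolant of $\mathcal L$ on $\{0,1\}^d$ plus $\frac12\sum_ih_ix_i(x_i-1)$.

The difference $\delta=\mathcal L-f$ vanishes on $\{0,1\}^d$ and has $|\partial_i^2\delta|\le\omega_i/2$. Taylor's formula along an edge of the cube gives $|\partial_i\delta|\le\omega_i/4$ at every vertex. The functions $\mathcal L$ and $f$ have the same true gradient $J_\eta$, and the estimator is unbiased for $f$. So the bias in direction $\theta$ equals $\mathbb E[\nabla\delta^\top R\theta]$. Cauchy–Schwarz and (4) finish the proof. □

**Proof of Theorem 3.** Define $T_\theta=\mathbb E[(\theta^\top\tilde x)\tilde x\tilde x^\top]$, so that $\dot V_i=T_{e_i}$. The expression $u^\top T_\theta w$ is symmetric in $(u,\theta,w)$.

*A third moment bound.* Apply (3) to $q=\tilde x^\top T_\theta\tilde x$:
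$$\|T_\theta\|_F^4=\operatorname{Cov}(q,\theta^\top x)^2\le\theta^\top V\theta\cdot2\operatorname{tr}(T_\theta VT_\theta).$$
It follows that
$$\|T_\theta\|_F^2\le2\|V\|\,\|V^{1/2}\theta\|^2.\tag{9}$$

*The variance in the eigenbasis.* Each $\Gamma_i$ vanishes on $\ker V$, so we may assume that $g$ lies in the range of $V$. Let $u_b$ be an orthonormal eigenbasis of this range, with eigenvalues $v_b>0$. The equation $\Gamma_iV+V\Gamma_i=T_{e_i}$ gives
$$u_b^\top\Gamma_ig=u_b^\top T_{e_i}(V+v_bI)^{-1}g.$$
Put $\theta(t)=e^{t/2}(V+e^tI)^{-1}g$ and $\psi_b(t)=T_{\theta(t)}u_b$. By the symmetry of $T$,
$$\mathbb V[\hat J_\eta]=\sum_i\mathbb E(g^\top\Gamma_i\tilde x)^2=\sum_{i,b}v_b(u_b^\top\Gamma_ig)^2=\sum_b\|\psi_b(\ln v_b)\|^2.$$

*Summing over scales.* Each $\psi_b$ tends to zero at $\pm\infty$. Integrating the derivative of $\|\psi_b\|^2$ from both ends gives $\sup_t\|\psi_b(t)\|^2\le\int\|\psi_b\|\|\psi_b'\|\,\mathrm dt$. By Cauchy–Schwarz and (9),
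$$\mathbb V[\hat J_\eta]\le\Big(\int\|T_{\theta(t)}\|_F^2\,\mathrm dt\int\|T_{\theta'(t)}\|_F^2\,\mathrm dt\Big)^{1/2}\le2\|V\|\Big(\int\|V^{1/2}\theta\|^2\,\mathrm dt\int\|V^{1/2}\theta'\|^2\,\mathrm dt\Big)^{1/2}.$$
The coordinates of $V^{1/2}\theta(t)$ are $(u_b^\top g)\,\kappa(t-\ln v_b)$, where $\kappa(t)=e^{t/2}/(1+e^t)$. The substitution $s=e^t/(1+e^t)$ gives
$$\int\kappa^2\,\mathrm dt=1,\qquad\int\kappa'^2\,\mathrm dt=\int_0^1(\tfrac12-s)^2\,\mathrm ds=\tfrac1{12}.$$
Hence $\mathbb V[\hat J_\eta]\le2\|V\|\|g\|^2/\sqrt{12}$. Theorem 1 gives $\|V\|\le\frac12$. □

## C PROOFS: STRONGLY RAYLEIGH DISTRIBUTIONS

The next lemma splits the covariance into one piece per coordinate. Its first step is the known concavity of the ratio of a hyperbolic polynomial to its derivative (Bauschke et al., 2001). We include the short argument.

**Lemma C.1.** *For a strongly Rayleigh distribution in the natural parametrization, there are matrices $M_i\succeq0$ such that*
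$$\pm\dot V_i\preceq M_i,\qquad\sum_iM_i\preceq2V,\qquad\operatorname{tr}M_i\le2V_{ii}.$$

*Proof.* These properties pass to marginals by taking principal submatrices, so assume that $x$ has fixed size. If $x_i$ is deterministic, take $M_i=0$. Otherwise write the generating polynomial as $z_i\Psi_1+\Psi_0$, where $\Psi_0$ and $\Psi_1$ do not involve $z_i$. The ratio $F=\Psi_0/\Psi_1$ is homogeneous of degree one.

*Concavity of $F$.* For a vector $v$ with positive entries, consider the real rational function $\psi(t)=F(\mathbf 1+tv)$. If $\operatorname{Im}t>0$ and $\operatorname{Im}\psi(t)<0$, then $z_i=-\psi(t)$ gives a zero of the generating polynomial with all imaginary parts positive. This is excluded, so $\psi$ is a rational Pick function:
$$\psi(t)=\alpha+\beta t-\sum_l\frac{r_l}{t+t_l},\qquad\beta,r_l\ge0,\quad t_l\in\mathbb R.$$
Since $\Psi_1(\mathbf 1+tv)>0$ for $t\ge0$, all $t_l$ are positive. Hence $\psi'(0)\ge0$ and $\psi''(0)\le0$.

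By homogeneity, $w=\nabla F(\mathbf 1)/F(\mathbf 1)$ is then a probability vector with $w_i=0$, and $\nabla^2F(\mathbf 1)\mathbf 1=0$. Every vector becomes positive after adding a multiple of $\mathbf 1$. Therefore $\nabla^2F(\mathbf 1)\preceq0$.

*A two-sided bound.* Let $\gamma(\theta)=\ln F(e^\theta)$ and $W=\operatorname{diag}(w)-ww^\top$. Then $\nabla\gamma(0)=w$ and
$$\nabla^2\gamma(0)=\nabla^2F(\mathbf 1)/F(\mathbf 1)+W\preceq W.$$
The complement of $x$ is also strongly Rayleigh. Its corresponding function is $-\gamma(-\theta)$, which has the same gradient $w$ at zero. Thus $-\nabla^2\gamma(0)\preceq W$ as well.

*Conclusion.* After tilting by $\theta$, the log-odds of $x_i$ equal $\theta_i-\gamma(\theta)$. The gradient and Hessian of $\mu_i$ at $\theta=0$ are $Ve_i$ and $\dot V_i$. Differentiating the logistic function gives
$$Ve_i=V_{ii}(e_i-w),\qquad\dot V_i=V_{ii}\big[(1-2\mu_i)(e_i-w)(e_i-w)^\top-\nabla^2\gamma(0)\big].$$
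Hence $\pm\dot V_i\preceq M_i$ for
$$M_i=V_{ii}\big[(e_i-w)(e_i-w)^\top+W\big]=\sum_{j\ne i}|V_{ij}|(e_i-e_j)(e_i-e_j)^\top.$$
The formula for $Ve_i$ shows that $V$ is the graph Laplacian with edge weights $|V_{ij}|$. So $\sum_iM_i=2V$ and $\operatorname{tr}M_i=2V_{ii}$. □

**Proof of Theorem 4.** Define $N_i=\int_0^\infty e^{-tV}M_ie^{-tV}\mathrm dt$, which converges because $0\preceq M_i\preceq2V$. Lemma C.1 and (2) give
$$\pm\Gamma_i\preceq N_i,\qquad\sum_iN_i\preceq I,\qquad\operatorname{tr}(N_iV)=\tfrac12\operatorname{tr}M_i\le\tfrac14.$$
The first relation means that $\Gamma_i=N_i^{1/2}U_iN_i^{1/2}$ for some $U_i$ with $\|U_i\|\le1$. Put $Y_i=\|N_i^{1/2}\tilde x\|$. For every $x$ and every vector $g$,
$$\sum_i(g^\top\Gamma_i\tilde x)^2\le\sum_i(g^\top N_ig)\,Y_i^2\le\|g\|^2\max_iY_i^2.$$
Therefore $\|R(x)\|\le\|V\|+\max_iY_i\le\frac12+\max_iY_i$.

Now $\|N_i^{1/2}\|\le1$ and $\mathbb EY_i\le\operatorname{tr}(N_iV)^{1/2}\le\frac12$. Corollary 1 gives $\mathbb P(Y_i\ge\frac12+6m)\le4^{-m}$, and a union bound proves the tail estimate. Integrating the tail gives $\mathbb E\|R\|^2\le C\log^2(2d)$. Finally, $\|\hat J_\eta\|\le G\|R(x)\|$. □

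## D PROOFS: COMPUTATION

**Proof of Proposition 3.** Let $\hat p$ be the empirical distribution. Given $\hat p$, the sample $x^1$ has law $\hat p$. For a quadratic $q$, therefore,
$$\mathbb E[\nabla q(x^1)^\top\hat R(x^1)]=\mathbb E\operatorname{Cov}_{\hat p}(q,x)=\tfrac{N-1}N\operatorname{Cov}_p(q,x).$$
This proves unbiasedness.

Fix $i$, and write the $i$th columns of $R^{\rm MVE}$ and $\hat R$ as $\nabla q_i$ and $\nabla\hat q_i$, where $q_i$ and $\hat q_i$ are the quadratics given by (2). Since $|\tilde x_i|\le1$, we have $\pm\dot V_i\preceq V$, and thus $\|\Gamma_i\|\le\frac12$. It follows that $\|\nabla q_i\|\le\sqrt d$ on the cube and that the nonconstant monomial coefficients of $q_i$ have Euclidean norm $O(\sqrt d)$. The same holds for $\hat q_i$.

Define a linear functional on quadratics by
$$D(f)=\operatorname{Cov}_{\hat p}(f,x_i)-\mathbb E_{\hat p}[\nabla f^\top\nabla q_i].$$
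It vanishes on constants, and it would vanish identically with $p$ in place of $\hat p$. For each of the $O(d^2)$ monomials $f$ of degree one or two, it is built from empirical means of variables of size $O(\sqrt d)$. The only product involves two means bounded by $1$. Hence $\mathbb E\,D(f)^2=O(d/N)$.

Since $\hat R$ is unbiased under $\hat p$, we have $D(\hat q_i-q_i)=\mathbb E_{\hat p}\|\nabla\hat q_i-\nabla q_i\|^2$. Expanding in monomials and applying Cauchy–Schwarz gives
$$\mathbb E\|\nabla\hat q_i(x^1)-\nabla q_i(x^1)\|^2=\mathbb E\,D(\hat q_i-q_i)\le O(\sqrt d)\cdot O\big(\sqrt{d^3/N}\big).$$
Sum over $i$. The factor $N/(N-1)$ contributes only $O(d^2/N^2)$, because $\|\hat R\|_F^2\le d^2$. □

**Lemma D.1.** *Under (5), the bias of (6) is $\frac12\mathbb E\sum_{i,j}c_{ij}\,\epsilon_{ij}\,(e_i-e_j)^\top$, where*
$$\epsilon_{ij}=\tfrac12\big(\nabla\mathcal L(x)+\nabla\mathcal L(x')\big)^\top(x-x')-\big(\mathcal L(x)-\mathcal L(x')\big).$$
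*In particular, (6) is unbiased on $\mathcal F$.*

*Proof.* Substitute the second identity of (5) into $J_\eta=\mathbb E[\mathcal L\,\tilde x^\top]$, and use the first to symmetrize over $x$ and $x'$:
$$J_\eta=\tfrac12\mathbb E\sum_{i,j}c_{ij}\big(\mathcal L(x)-\mathcal L(x')\big)(x-x')^\top.$$
The same symmetrization in $\mathbb E\hat J_\eta$ replaces $\nabla\mathcal L(x)$ by $\frac12(\nabla\mathcal L(x)+\nabla\mathcal L(x'))$. Subtracting gives the formula. The number $\epsilon_{ij}$ is the error of the trapezoid rule on the segment from $x'$ to $x$. It vanishes for functions in $\mathcal F$, which are quadratic on this segment. □

**Proof of Proposition 4.** Estimator (7) is (6) with the weights $1/|x\setminus y|$ for $i\in x\setminus y$ and $j\in y\setminus x$, and zero otherwise. Let $c_{ij}(x)$ be their average over $y$.

Before averaging, the weighted sum of the vectors $e_i-e_j$ is $x-y$. This gives the second identity of (5). The map
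$$(x,y)\mapsto(x-e_i+e_j,\;y+e_i-e_j)$$
preserves $p(x)p(y)$ and $|x\setminus y|$, and it interchanges the roles of $i$ and $j$. This gives the first identity, so Lemma D.1 applies.

For fixed $x$ and $y$, the surrogate Jacobian is half the Laplacian of a graph whose weighted degrees are at most $1$. Hence it lies between $0$ and $I$. Finally, $|\epsilon_{ij}|\le\rho/12$, and the averaged weights incident to $i$ are nonnegative and sum to $|\tilde x_i|$. Since $\mathbb E|\tilde x_i|=2V_{ii}$, the bias bound follows. □

**Proof of Proposition 5.** Let $A_j$ be the $j$th column of $A$. Put $B=A_x^{-1}A$, with rows indexed by $x$, so that its columns in $x$ form the identity matrix. By Cramer's rule,
$$p(x)c_{ij}(x)=\det(A_{x-e_i},A_i)\,\det(A_{x-e_i},A_j)\,P_{ij}.$$
This expression is symmetric under the exchange and vanishes if $x'\notin\mathcal X$.

The $(i,i)$ entry of the identity $BP=B$ gives $\sum_{j\notin x}c_{ij}=1-P_{ii}$. Also $\sum_{i\in x}c_{ij}=A_j^\top A_xA_x^{-1}A_j=P_{jj}$. So (5) holds, and Lemma D.1 gives unbiasedness.

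Fix a vector $g$ and a coordinate $i$, and put $z_l=P_{il}(g_i-g_l)$. Note that $z_i=0$.

If $i\in x$, then $2(Rg)_i=(A_x^{-1}Az)_i$. Cramer's rule and the Cauchy–Binet formula give
$$4\sum_{x\ni i}p(x)(Rg)_i^2\le\sum_{|y|=k-1}\det(A_y,Az)^2=\det\big(I+Az(Az)^\top\big)-1=\|Az\|^2.$$

If $i\notin x$, then $2(Rg)_i=z_x^\top A_x^{-1}A_i$. Let $A'$ be $A$ with the row $z^\top$ appended. By the Schur complement formula, $4p(x)(Rg)_i^2=\det(A'_{x+e_i})^2$. Cauchy–Binet now gives
$$4\sum_{x\not\ni i}p(x)(Rg)_i^2\le\det(A'A'^\top)=\|z\|^2-\|Az\|^2.$$

Adding the two bounds and summing over $i$,
$$\mathbb E\|Rg\|^2\le\tfrac14\sum_{i,l}P_{il}^2(g_i-g_l)^2=\tfrac12\,g^\top Vg.\qquad\square$$
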